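# Clipping Saturates $L_2$Boost: Exact Rates and Inconsistency in Classification with Complete and Interval-censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard classification version of $L_2$Boost clips the fit to $[-1,1]$ after every iteration. This version was recently extended to interval-censored data and stated to be minimax optimal. Each clip moves the fit closer to the truth, so the step appears harmless. We show that it changes the rate of convergence. For cubic smoothing splines and any smooth target strictly inside $(-1,1)$, the noiseless algorithm clips only finitely often. If it clips at all, however, it generically leaves a corner in the fit, and the best mean squared error over all stopping times is then exactly of order $n^{-3/4}$. This happens even for polynomial targets, and it is slower than the rate $n^{-4/5}$ of a single tuned spline. With two features, the componentwise algorithm can be inconsistent for a correctly specified additive model, both as an estimator and as a classifier. The results hold for every fixed spline penalty and shrinkage factor, with or without censoring. Clipping once, after the last iteration, avoids both failures.

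## 1 Introduction

$L_2$Boost (Friedman, 2001; Bühlmann and Yu, 2003) builds an estimator by repeatedly fitting a weak learner to the current residuals. When the learner is a smoothing spline, a good choice of the number of iterations gives the minimax rate. For two classes coded as $\pm1$, the regression function lies in $[-1,1]$. Bühlmann and Yu (2003) therefore also proposed $L_2$WCBoost, which clips the fit to this range after every iteration.

Bian, Yi and He (2026) use this variant to predict survival status from interval-censored data. Their Theorem 4 states that it attains the mean squared error (MSE) rate $n^{-2v/(2v+1)}$ for targets with $v$ square-integrable derivatives. The supporting argument treats the fit as a linear function of the responses, which it ceases to be once it has been clipped.

This raises a simple question: *does clipping cost anything?* A clip never increases the current error at any point. But it replaces a smooth error, which later iterations remove quickly, by a rough one, which they remove slowly or not at all. We determine the outcome of this exchange.

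### 1.1 Literature Review

Rates for early-stopped $L_2$Boost and related iterations were obtained by Bühlmann and Yu (2003), Bissantz et al. (2007), Yao et al. (2007) and Raskutti et al. (2014). These results concern the linear, unclipped iteration. Clipped updates also occur in multicalibration (Hébert-Johnson et al., 2018), where the guarantees bound averages of the residual over groups and not its norm.

$L_2$WCBoost is an instance of the projected Landweber method. Eicke (1992) proved that this method converges weakly for noiseless data. Norm convergence is known under additional conditions on the operator or the constraint; see Daubechies et al. (2007) and Clason et al. (2018, Section 4.1). For Tikhonov regularization, Lorenz and Rösch (2009) give conditions under which constraints that are inactive at the truth become inactive at the estimator. Such a constraint has no effect on a penalized estimator. An iteration differs in that it retains the effect of its early steps.

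Two ideas in our proofs are classical. Truncation preserves Sobolev smoothness only below order $3/2$ (Bourdaud and Meyer, 1991), and it decreases the quadratic form of a positive semigroup (Beurling and Deny, 1959). We know of no earlier rate analysis that accounts for the clipping in $L_2$WCBoost.

### 1.2 Our Contributions

- We prove that the noiseless algorithm converges uniformly and clips only finitely many times. The proof rests on a positivity property of the eigenfunctions of the natural cubic spline.
- We establish a dichotomy on an open dense set of smooth targets. Either clipping never acts on the noiseless path, or the best attainable MSE is exactly of order $n^{-3/4}$. The second case occurs for every fixed tuning of the learner, so Theorem 4 of Bian et al. (2026) does not hold for their algorithm as stated.
- We show that with two features, clipping can make componentwise boosting inconsistent on data for which the unclipped algorithm is consistent.

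## 2 Preliminaries

Let $Y_i$ be a survival time, known to lie in $(L_i,R_i]$, and let $X_i\in[0,1]$ be a feature. For a fixed time $s$, the *target* is $\phi(x)=2\Pr(Y>s\mid X=x)-1$. The censoring unbiased transformation (Fan and Gijbels, 1994) used by Bian et al. (2026) replaces the unobserved label by
$$Z_i=E\{2I(Y_i>s)-1\mid L_i,R_i,X_i\}.$$
We let the algorithm compute $Z_i$ from the true survivor function, so that errors in estimating that function play no role. Then $|Z_i|\le1$ and $E(Z_i)=\phi(X_i)$. With complete data, $Z_i$ is the label itself.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$. Their empirical versions carry a subscript, so that $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$. For an integer $v\ge2$, let $\mathcal W^v$ be the Sobolev space of functions with $v$ square-integrable derivatives, and let
$$\mathcal A_v=\{\phi\in\mathcal W^v:\|\phi\|_\infty<1\}.$$

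Fix a penalty $\lambda>0$ and a shrinkage factor $\nu\in(0,1]$. The base learner is the cubic smoothing spline
$$\Psi_ny=\mathop{\rm argmin}_{g\in\mathcal W^2}\left\{\|y-g\|_n^2+\lambda\|g''\|^2\right\}.$$
Put $S_n=I-\nu\Psi_n$. After $t$ fits, unclipped $L_2$Boost returns the spline $B_{n,t}Z$, where $B_{n,t}=\nu\Psi_n\sum_{k<t}S_n^k=I-S_n^t$. For $\phi\in\mathcal W^2$ and $t=\lceil n^{4/5}\rceil$, its MSE is $O(n^{-4/5})$ (Bühlmann and Yu, 2003). The same bound holds if this final output is clipped.

## 3 Problem and Methodology

### 3.1 Boosting with Clipping

Let $[a]=\max\{-1,\min(1,a)\}$. Starting from $\hat f_0=0$, the clipped algorithm computes
$$\hat u_t=\hat f_{t-1}+\nu\Psi_n(Z-\hat f_{t-1}),\qquad \hat f_1=\hat u_1,\qquad \hat f_t=[\hat u_t]\quad(t\ge2).\tag{1}$$
This is Algorithm 1 of Bian et al. (2026) for classification, with learner $\nu\Psi_n$. Our $\hat f_t$ is their $f^{(t-1)}$, and as there, the first fit is not clipped. Their CUT and IMP methods both follow this path. We write $\mathrm{MSE}(t)=E\|\hat f_t-\phi\|_n^2$.

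With several features, the componentwise algorithm fits a spline to the residuals in each feature separately. It then uses in (1) the fit with the smallest residual sum of squares. Ties may be broken arbitrarily.

### 3.2 The Noiseless Path

Define $\Psi$, $S$ and $B_t$ by replacing $\|\cdot\|_n$ with $\|\cdot\|$. The *noiseless path* $(u_t,f_t)$ is given by (1) with $\Psi$ and $\phi$ in place of $\Psi_n$ and $Z$. Let
$$M(\phi)=\sup_{t\ge2}\|B_t\phi\|_\infty.$$
Clipping acts on this path if and only if $M(\phi)>1$, in which case we say that $\phi$ *overshoots*.

Call $T\ge1$ a *safe time* if $\sup_{t>T}\|u_t\|_\infty<1$. We say that $\phi$ *leaves a corner* if, at a safe time $T$, the left and right derivatives of $f_T$ differ at some point of $(0,1)$. All later increments are continuously differentiable, so this property does not depend on the choice of $T$.

## 4 Theoretical Results

Conditions (C1)–(C4) are listed in Appendix A, and the proofs are in Appendices B and C. Every result holds for all fixed $\lambda>0$ and $\nu\in(0,1]$.

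### 4.1 One Feature

**Theorem 1.** *If $\phi\in\mathcal A_2$, then $f_t$ and $u_t$ converge uniformly to $\phi$. In particular, a safe time exists.*

The overshoot is not assumed to be small. Although one clip can cause further overshoot on a finer scale, the theorem shows that this process always ends.

**Theorem 2.** *Assume (C1) and (C2), and let $\phi\in\mathcal A_2$. Then $\mathrm{MSE}(n)=O(n^{-3/4})$. If $M(\phi)<1$, then $\hat f_t=B_{n,t}Z$ for all $t\le n$ with probability at least $1-C\exp(-cn^{1/4})$, for some constants $c,C>0$.*

The exponent has a simple reading. After $t$ iterations the algorithm resolves details of width $h=t^{-1/4}$. A corner contributes squared bias of order $h^3$, and the variance has order $(nh)^{-1}$. The two balance at $t=n$. The next result shows that no other stopping time does better.

**Theorem 3.** *Assume (C1)–(C3), and suppose that $\phi\in\mathcal A_2$ leaves a corner. Then there is $c>0$ such that*
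$$\Pr\left(\inf_{t\ge0}\|\hat f_t-\phi\|_n^2\ge cn^{-3/4}\right)\to1.$$

Because the infimum is inside the probability, the bound covers every stopping rule, including rules that know $\phi$. It remains to find out how common corners are.

**Theorem 4.** *For each integer $v\ge2$, the targets that leave a corner form an open and dense subset of $\{\phi\in\mathcal A_v:M(\phi)>1\}$ in the topology of $\mathcal W^v$.*

**Proposition 1.** *Suppose that $\phi_0\in C^4[0,1]$ satisfies $\phi_0(1)=\|\phi_0\|_\infty=1$ and $\phi_0''(1)<0$. Then $a\phi_0$ overshoots for all $a<1$ sufficiently close to $1$.*

Thus overshoot occurs for ordinary curves that level off near one, such as $a(2x-x^2)$. Combining these results answers our question.

**Corollary 1.** *Assume (C1)–(C3). For every $\phi$ in an open dense subset of $\mathcal A_v$, one of the following holds:*

*(a) $M(\phi)<1$ and $\inf_t\mathrm{MSE}(t)=O(n^{-4/5})$;*

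*(b) $M(\phi)>1$ and $\inf_t\mathrm{MSE}(t)\asymp n^{-3/4}$.*

*Case (b) holds on a nonempty open set, which contains polynomials.*

Since $3/4<2v/(2v+1)$ for every $v\ge2$, the clipped algorithm is not minimax optimal on any of these Sobolev classes.

### 4.2 Two Features

For a fit $f$, the excess misclassification risk at the design points is
$$\mathrm{ER}(f)=n^{-1}\sum_{i=1}^n|\phi(X_i)|\,I\{\mathrm{sign}\,f(X_i)\ne\mathrm{sign}\,\phi(X_i)\}.$$

**Theorem 5.** *There is a real analytic additive target $\phi$ on $[0,1]^2$, increasing in each feature and with $\|\phi\|_\infty<1$, that has the following property. Under (C2) and (C4), there are constants $c>0$ and $t_0$ such that, with probability tending to one, the clipped componentwise algorithm satisfies*
$$\inf_{t\ge0}\|\hat f_t-\phi\|_n^2\ge c\qquad\text{and}\qquad\inf_{t\ge t_0}\mathrm{ER}(\hat f_t)\ge c.$$
*On the same data, the unclipped componentwise algorithm converges to $\phi$ in $\|\cdot\|_n$, in probability, whenever the number of iterations tends to infinity.*

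Clipping a sum of two univariate functions creates an interaction. All later increments are additive, so once clipping ends the interaction stays in the fit.

## 5 Discussion

A finite number of early clips can determine the asymptotic behavior of $L_2$Boost. The remedy is to compute residuals from the unclipped fit and to clip only the reported prediction.

Our results concern equally spaced designs, cubic splines, fixed tuning parameters and targets with $\|\phi\|_\infty<1$. They are asymptotic, and the constants in the lower bounds can be small when the overshoot is slight. We do not determine the rate on the nowhere dense set omitted from Corollary 1. Theorem 5 of Bian et al. (2026), on misclassification with one feature, is derived from their Theorem 4. It therefore needs a different argument, but our results do not disprove it.

# Appendices: Technical Details

## A Regularity Conditions

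- **(C1)** $X_i=(i-1/2)/n$ for $i=1,\dots,n$.
- **(C2)** The $Z_i$ are independent, take values in $[-1,1]$, and have means $\phi(X_i)$.
- **(C3)** $\mathrm{var}(Z_i)\ge\sigma_0^2>0$ for all $i$ and $n$.
- **(C4)** $n=m^2$, and the design is the product of two copies of $\{(i-1/2)/m:1\le i\le m\}$.

For complete data, (C3) follows from $\|\phi\|_\infty<1$. For censored data, it says that the observed interval carries some information about the label.

Throughout, $\xi_i=Z_i-\phi(X_i)$ and $n$ is sufficiently large. Positive constants $c$ and $C$ may change from line to line. They may depend on $\lambda,\nu,\phi,\sigma_0$, but not on $n$ or the iteration. A constant $C_T$ may also depend on a fixed horizon $T$.

## B Smoothing Splines

### B.1 Eigenfunctions

We use two standard descriptions.

First, under (C1), the natural cubic splines have a basis $\psi_{n,1},\dots,\psi_{n,n}$ that is orthonormal for $\langle\cdot,\cdot\rangle_n$ and has orthogonal second derivatives. The numbers $\rho_{n,j}=\|\psi_{n,j}''\|^2$ vanish for $j\le2$ and satisfy $cj^4\le\rho_{n,j}\le Cj^4$ for $3\le j\le n$ (Utreras, 1983; Speckman, 1985). The operator $\Psi_n$ multiplies the $j$th coefficient by $\mu_{n,j}=(1+\lambda\rho_{n,j})^{-1}\asymp j^{-4}$. By the minimum property of the interpolating spline, $\sum_j\rho_{n,j}\langle G,\psi_{n,j}\rangle_n^2\le\|G''\|^2$ for $G\in\mathcal W^2$.

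Second, $w=\Psi g$ solves $w+\lambda w''''=g$ with $w''=w'''=0$ at both endpoints. The orthonormal eigenbasis of $\Psi$ thus consists of the modes of a free beam (Blevins, 1979). These are $\psi_1=1$, $\psi_2=\sqrt{12}(x-1/2)$ and, for $j\ge3$,
$$\psi_j(x)=\cos\omega_jx+\cosh\omega_jx-\sigma_j(\sin\omega_jx+\sinh\omega_jx),\qquad\sigma_j=\frac{\cosh\omega_j-\cos\omega_j}{\sinh\omega_j-\sin\omega_j},$$
where $\omega_3<\omega_4<\cdots$ are the positive roots of $\cos\omega\cosh\omega=1$. With $\omega_1=\omega_2=0$, the eigenvalues are $\mu_j=(1+\lambda\omega_j^4)^{-1}\asymp j^{-4}$. Moreover, $\psi_j(1-x)=(-1)^{j+1}\psi_j(x)$.

Put $\theta_1=\theta_2=0$ and $\theta_j=(j-3/2)\pi$ for $j\ge3$. The formulas above give $\omega_j=\theta_j+O(e^{-\pi j})$ and $1-\sigma_j=-2(-1)^je^{-\omega_j}+O(e^{-2\omega_j})$. Hence, uniformly on $[0,1]$,
$$\psi_j(x)=p(\theta_jx)-(-1)^je^{-\theta_j(1-x)}+O(e^{-\pi j}),\qquad p(z)=\cos z-\sin z+e^{-z}.\tag{B.1}$$
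They also give $\|\psi_j\|_\infty\le C$ and $\|\psi_j'\|_\infty\le Cj$.

### B.2 Linear Estimates

For a function $g$, we regard $S_n^kg=g-B_{n,k}g$ as a function on $[0,1]$. Let $\|g\|_{\rm Lip}=\|g\|_\infty+\|g'\|_\infty$, and let $\|g\|_{\rm TV}$ be $\|g\|_{\rm Lip}$ plus the total variation of $g'$. Define
$$V_k(y)=\sum_j\min(1,k\mu_{n,j})\langle y,\psi_{n,j}\rangle_n^2.$$
This quantity increases with $k$ and is at most $\|y\|_n^2$.

**Lemma 1.** *Assume (C1). Let $1\le k\le(n/3)^4$ and $h=k^{-1/4}$. Then:*

*(a) $\|G\|_\infty+h\|G'\|_\infty\le Ch^{-1/2}(\|G\|_n+h^2\|G''\|)$ for $G\in\mathcal W^2$;*

*(b) $\|B_{n,k}y\|_n^2+h^4\|(B_{n,k}y)''\|^2+k\langle S_n^ky,\Psi_nS_n^ky\rangle_n\le CV_k(y)$;*

*(c) $\|S_n^kg\|_n+h^2\|(B_{n,k}g)''\|\le C\min\{h\|g\|_{\rm Lip},h^{3/2}\|g\|_{\rm TV}\}$, and $\|S_n^kg\|_\infty\le Ch^{1/2}\|g\|_{\rm Lip}$;*

*(d) $\|\Psi_ny\|_{\mathcal W^2}\le CV_1(y)^{1/2}$, and $\|\Psi_ng-\Psi g\|_{\mathcal W^2}\le C\|g\|_{\rm Lip}/n$.*

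*Parts (a)–(c) and the first bound in (d) also hold for the noiseless operators, for all $k\ge1$.*

*Proof.* (a) On an interval of length $h$, the function $G$ is within $h^{3/2}\|G''\|$ of a tangent line, and $G'$ is within $h^{1/2}\|G''\|$ of its slope. The interval contains at least $2nh/3$ equally spaced design points, which span at least a third of it. The supremum of the line on the interval, and $h$ times its slope, are therefore bounded by a constant times its root mean square over these points.

(b) Compare coefficients, using $1-(1-\nu\mu)^k\le\min(1,k\mu)$, $\rho\le(\lambda\mu)^{-1}$ and $k\mu(1-\nu\mu)^{2k}\le C\min(1,k\mu)$.

(c) Let $G\in\mathcal W^2$. Apply (b) to $g-G$, and use $(1-\nu\mu)^{2k}\le C(1+\lambda\rho)/k$ for $G$. This gives
$$\|S_n^kg\|_n+h^2\|(B_{n,k}g)''\|\le C\left(\|g-G\|_n+h^2\|G\|_n+h^2\|G''\|\right).$$
Let $G$ be the convolution of a Lipschitz extension of $g$ with a smooth symmetric kernel rescaled to $[-h,h]$. Then $\|g-G\|_\infty+h^2\|G''\|\le Ch\|g\|_{\rm Lip}$, which gives the first bound in the minimum. The supremum bound follows by applying (a) to $G-B_{n,k}g$.

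If $\|g\|_{\rm TV}<\infty$, extend $g$ affinely, and let $d(x)$ be the variation of $g'$ on $[x-h,x+h]$. Then $|g-G|+h^2|G''|\le Chd$ pointwise. We have $d\le\|g\|_{\rm TV}$, and both the integral and the design average of $d$ are at most $3h\|g\|_{\rm TV}$. This gives the second bound in the minimum.

(d) The first bound is (a) and (b) with $k=1$. For $d=\Psi_ng-\Psi g$, subtracting the two normal equations gives
$$\|d\|_n^2+\lambda\|d''\|^2=\langle g-\Psi g,d\rangle_n-\langle g-\Psi g,d\rangle\le Cn^{-1}\|g\|_{\rm Lip}\|d\|_{\rm Lip}.$$
Now use (a) with $h=1$. ∎

### B.3 A Positivity Property

For $0<\epsilon\le1$, let $P_\epsilon$ be the operator with kernel $P_\epsilon(x,y)=\sum_{j\ge1}e^{-\epsilon\theta_j}\psi_j(x)\psi_j(y)$. Note that $P_\epsilon1=1$.

**Lemma 2.** *$P_\epsilon(x,y)\ge-C\epsilon$ for all $x,y\in[0,1]$.*

*Proof.* By reflection, assume $x+y\le1$. Call a function *regular* if it is continuous in $(\epsilon,x,y)$ up to $\epsilon=0$ and uniformly Lipschitz in $\epsilon$. The terms $j\le2$ and the remainders in (B.1) contribute a regular function. The other terms expand into the geometric series
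$$\sum_{j\ge3}e^{-\theta_jz}=\frac{e^{-3\pi z/2}}{1-e^{-\pi z}},\qquad\sum_{j\ge3}(-1)^je^{-\theta_jz}=-\frac{e^{-3\pi z/2}}{1+e^{-\pi z}}.$$

The alternating series occurs with $z=\epsilon+1-y+x$ and $z=\epsilon+1-y\pm ix$, and with $x$ and $y$ exchanged. Here $|\mathrm{Im}\,z|\le\mathrm{Re}\,z$, so these terms are regular. The product of the two terms carrying $(-1)^j$ has $z=\epsilon+2-x-y\ge1$ and is also regular. In the expansion of $p(\theta_jx)p(\theta_jy)$ we have $|\mathrm{Im}\,z|\le1$, where the first series differs from $1/(\pi z)$ by an analytic function.

Therefore $P_\epsilon=K_\epsilon+R_\epsilon$, where $R$ is regular and
$$\pi K_\epsilon(x,y)=\int_0^\infty e^{-\epsilon\theta}p(\theta x)p(\theta y)\,d\theta.$$
With $b=x+y$ and $d=x-y$, this integral equals
$$\frac{\epsilon}{\epsilon^2+d^2}-\frac{b}{\epsilon^2+b^2}+\frac1{\epsilon+b}+\frac{2(\epsilon+d)}{(\epsilon+b)^2+(\epsilon+d)^2}+\frac{2(\epsilon-d)}{(\epsilon+b)^2+(\epsilon-d)^2}.$$
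Since $|d|\le b$, the first three terms sum to at least $2\epsilon^2/\{(\epsilon^2+b^2)(\epsilon+b)\}$. Over their common denominator, the last two have numerator $4\epsilon\{(\epsilon+b)^2+\epsilon^2-d^2\}>0$. Thus $K_\epsilon>0$.

As $\epsilon\to0$, we have $K_\epsilon\to0$ locally uniformly off the diagonal, and $P_\epsilon\to I$ strongly in $L_2$. Testing against pairs of functions with disjoint supports shows that $R_0=0$ off the diagonal, and hence everywhere by continuity. So $|R_\epsilon|\le C\epsilon$. ∎

## C Proofs of Theoretical Results

### Proof of Theorem 1

Put $\delta=1-\|\phi\|_\infty$, $e_t=f_t-\phi$, $c_t=u_t-f_t$ and $e_{t,j}=\langle e_t,\psi_j\rangle$. Then $Se_{t-1}=e_t+c_t$.

*Step 1: the clipped mass is summable.* Wherever $c_t\ne0$, the error $e_t$ has the same sign as $c_t$, and $|e_t|\ge\delta$. Hence $\|e_t\|^2+2\delta\|c_t\|_1\le\|Se_{t-1}\|^2\le\|e_{t-1}\|^2$. So $\|e_t\|$ is nonincreasing, and
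$$\sum_{r>t}\|c_r\|_1\le\|e_t\|^2/(2\delta).\tag{C.1}$$

*Step 2: decay in $L_2$.* Consider the nonnegative quadratic form $Q_\epsilon(e)=\epsilon^{-1}\langle e,(I-P_\epsilon)e\rangle$. If $c_t(x)>0$, then $f_t(x)=1$, and Lemma 2 gives
$$(I-P_\epsilon)f_t(x)=\int P_\epsilon(x,y)\{1-f_t(y)\}\,dy\ge-C\epsilon.$$
Likewise, $(I-P_\epsilon)f_t\le C\epsilon$ where $c_t<0$. Also $\|(I-P_\epsilon)\phi\|_\infty\le C\epsilon\sum_jj|\langle\phi,\psi_j\rangle|\le C\epsilon$, because $\phi\in\mathcal W^2$. Therefore
$$Q_\epsilon(Se_{t-1})\ge Q_\epsilon(e_t)+2\epsilon^{-1}\langle c_t,(I-P_\epsilon)e_t\rangle\ge Q_\epsilon(e_t)-C\|c_t\|_1.$$

Set $H_t=\sum_j(1+\theta_j)e_{t,j}^2$ and $D_t=\sum_jj^{-3}e_{t,j}^2$. Letting $\epsilon\downarrow0$ and adding the inequality $\|e_t\|^2\le\|Se_{t-1}\|^2$, we obtain
$$H_t\le\sum_j(1+\theta_j)(1-\nu\mu_j)^2e_{t-1,j}^2+C\|c_t\|_1\le H_{t-1}-cD_{t-1}+C\|c_t\|_1.$$
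Since $H_0<\infty$, (C.1) shows that $\sup_tH_t<\infty$ and $\sum_tD_t<\infty$. Hölder's inequality gives $\|e_t\|^2\le CH_t^{3/4}D_t^{1/4}$, so $\sum_t\|e_t\|^8<\infty$. The terms of this series are nonincreasing, and hence
$$\|e_t\|^2=o(t^{-1/4}).\tag{C.2}$$

*Step 3: growth of the slope.* The recursion for $e_r$ gives $\nu\mu_j|e_{r,j}|\le|e_{r,j}|-|e_{r+1,j}|+C\|c_{r+1}\|_1$. Summing and using (C.1) yields $\nu\mu_j\sum_{r\ge t}|e_{r,j}|\le|e_{t,j}|+C\|e_t\|^2$. With $J=\lceil t^{1/4}\rceil$, it follows that
$$
\begin{aligned}
\sum_{r=t}^{2t-1}\|(\nu\Psi e_r)'\|_\infty&\le C\sum_{j\le J}j\left(|e_{t,j}|+\|e_t\|^2\right)+C\sum_{r=t}^{2t-1}\sum_{j>J}j^{-3}|e_{r,j}|\\
&\le C\left(J^{3/2}\|e_t\|+J^2\|e_t\|^2+tJ^{-5/2}\|e_t\|\right)\\
&=o(t^{1/4}),
\end{aligned}
$$
where the second step uses the Cauchy–Schwarz inequality and the last uses (C.2). Clipping does not increase a Lipschitz constant. Summing over dyadic blocks therefore gives $\|e_t\|_{\rm Lip}=o(t^{1/4})$.

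*Step 4: conclusion.* The elementary inequality $\|e\|_\infty^3\le C\|e\|^2\|e\|_{\rm Lip}$, together with Steps 2 and 3, gives $\|e_t\|_\infty\to0$. Then $u_t=f_{t-1}-\nu\Psi e_{t-1}$ also tends uniformly to $\phi$. ∎

### Comparison of the Sample and Noiseless Paths

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $A$ is symmetric with eigenvalues in $[0,1]$ and trace at most $J$, then for each $\eta>0$ there is $c_\eta>0$ such that
$$\Pr\left(|\xi^\top A\xi-E\xi^\top A\xi|>\eta J\right)\le2\exp(-c_\eta J).\tag{C.3}$$
We have $\sum_j\min(1,n\mu_{n,j})\le Cn^{1/4}$. Hence, for a suitable $C_0$, the event
$$\mathcal E_n=\{V_n(\xi)\le C_0n^{-3/4}\}$$
has probability at least $1-2\exp(-cn^{1/4})$. Limits stated on $\mathcal E_n$ are uniform over this event.

Let $W_t=\sum_{r\le t}(u_r-f_{r-1})$ be the sum of the increments. The *branches* at time $T$ are the $N=2T-1$ functions
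$$W_T\qquad\text{and}\qquad\pm1+W_T-W_r\quad(2\le r\le T).$$
They belong to $\mathcal W^2$. At each $x$, the value $f_T(x)$ equals that of some branch, determined by the last clip at $x$. Define $\hat W_t$ and the sample branches in the same way.

**Lemma 3.** *Fix $T$, and let $t\le T$. Then $\|f_t\|_{\rm TV}+\|\hat f_t\|_{\rm TV}\le C_T$, uniformly in $\phi\in\mathcal A_2$ and in the data. On $\mathcal E_n$, we have $\hat u_t\to u_t$ and $\hat f_t\to f_t$ uniformly, and $\hat W_t\to W_t$ in $\mathcal W^2$. The functions $u_t,f_t,W_t$ depend continuously on $\phi$ in the same norms.*

*Proof.* By Lemma 1(d), each increment is bounded in $\mathcal W^2$. It is therefore a difference of two convex functions with bounded Lipschitz constants. Clipping preserves this form, since
$$\max(g_1-g_2,-1)=\max(g_1,g_2-1)-g_2,\qquad\min(g_1-g_2,1)=g_1-\max(g_2,g_1-1).$$
This proves the first claim, and shows that one-sided derivatives exist everywhere.

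By Lemma 1(d) again, the sample and noiseless increments at step $t$ differ in $\mathcal W^2$ by at most $C\|\hat f_{t-1}-f_{t-1}\|_\infty+C_T/n+CV_n(\xi)^{1/2}$. Clipping is 1-Lipschitz, so induction gives the convergence. Continuity in $\phi$ follows by the same induction. ∎

**Lemma 4.** *Let $T$ be safe for $\phi\in\mathcal A_2$. Then $T$ is safe throughout a $\mathcal W^2$-neighborhood of $\phi$. Moreover, on $\mathcal E_n$,*
$$\hat f_{T+k}=\phi+S_n^k(\hat f_T-\phi)+B_{n,k}\xi\qquad(0\le k\le n).\tag{C.4}$$

*Proof.* The right side of (C.4) is the continuation from $\hat f_T$ without clipping. By Lemma 1(a)–(c) and Lemma 3, for $1\le k\le n$ its uniform distance from $\phi$ is at most
$$C_Tk^{-1/8}+Cn^{1/8}V_n(\xi)^{1/2}\le C_Tk^{-1/8}+Cn^{-1/4}.$$
This is less than $(1-\|\phi\|_\infty)/2$ once $k$ exceeds a constant $k_0$. For $1\le k\le k_0$, Lemma 3 and the safety of $T$ give $\|\hat u_{T+k}\|_\infty<1$. By induction on $k$, no clipping occurs, which proves (C.4).

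The same argument applies to the noiseless path of a nearby target. There is then no noise term and no upper limit on $k$. ∎

### Proof of Theorem 2

Theorem 1 provides a safe time $T$. On $\mathcal E_n$, apply (C.4) with $k=n-T$. Lemma 1(b), (c) and Lemma 3 give
$$\|\hat f_n-\phi\|_n\le Cn^{-3/8}\|\hat f_T-\phi\|_{\rm TV}+CV_n(\xi)^{1/2}\le Cn^{-3/8}.$$
Off $\mathcal E_n$, the squared error is at most $4$, and the first claim follows. If $M(\phi)<1$, then $T=1$ is safe, and (C.4) gives the second claim. ∎

### Proof of Theorem 3

Let $T$ be safe, and let $f_T$ have a corner at $x_0$. Choose a number $\alpha$ strictly between the two one-sided derivatives and different from the derivative of every branch at $x_0$. There are $\kappa,\tau>0$ such that $U=[x_0-2\tau,x_0+2\tau]\subset(0,1)$ and:

(i) every branch $g$ satisfies $|g'-\alpha|\ge2\kappa$ on $U$;

(ii) the difference quotients of $f_T$ over $[x_0-\tau,x_0]$ and $[x_0,x_0+\tau]$ lie strictly on opposite sides of $\alpha$.

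We work on $\mathcal E_n$ and consider three ranges of $t$.

*Case $t\le T$.* By Lemma 3, $\|\hat f_t-\phi\|_n\to\|f_t-\phi\|$. By Step 1 in the proof of Theorem 1, this limit is at least $\|f_T-\phi\|$, which is positive because $\phi$ has no corner.

*Case $T<t\le n$.* By (C.4), $\hat f_t-\phi=\hat f_T-G$, where
$$G=\phi+B_{n,t-T}(\hat f_T-\phi)-B_{n,t-T}\xi.$$
Lemma 1 gives $\|G''\|\le C_1n^{1/8}$ and $\|G\|_{\rm Lip}\le Cn^{1/8}$, uniformly in $t$.

We may assume that $\|\hat f_T-G\|_n^2\le n^{-3/4}$. If $|\hat f_T-G|$ exceeded a fixed $\eta>0$ somewhere, the Lipschitz bounds would force $\|\hat f_T-G\|_n^2\ge c\eta^3n^{-1/8}$, a contradiction. Hence $\|G-f_T\|_\infty=o(1)$. By (ii) and the continuity of $G'$, there is $z\in[x_0-\tau,x_0+\tau]$ with $G'(z)=\alpha$.

Put $\ell=\{\kappa/(2C_1)\}^2n^{-1/4}$. On $[z,z+\ell]\subset U$ we have $|G'-\alpha|\le\ell^{1/2}\|G''\|\le\kappa/2$. By (i) and Lemma 3, every sample branch $\hat g$ satisfies $|\hat g'-\alpha|\ge\kappa$ there. So $\hat g-G$ is monotone on this interval, with slope at least $\kappa/2$ in absolute value.

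Consequently, $|\hat g-G|\le\kappa\ell/(8N)$ only on a subinterval of length at most $\ell/(2N)$. At least $n\ell/2-N-1$ design points of $[z,z+\ell]$ avoid all $N$ such subintervals. Since $\hat f_T$ equals a branch at every point,
$$\|\hat f_t-\phi\|_n^2\ge\left(\frac{\kappa\ell}{8N}\right)^2\left(\frac\ell2-\frac{N+1}n\right)\ge cn^{-3/4}.$$

*Case $t>n$.* Noise may now cause further clipping, so we use a monotone quantity. Let $F_t=\langle Z-\hat f_t,\Psi_n(Z-\hat f_t)\rangle_n$ and $d=\hat f_t-\hat f_{t-1}$. At the design points, clipping is the projection onto the cube $[-1,1]^n$, which contains $\hat f_{t-1}$. Hence $\|d\|_n^2\le\nu\langle\Psi_n(Z-\hat f_{t-1}),d\rangle_n$, and
$$F_t\le F_{t-1}-(2/\nu-1)\|d\|_n^2\le F_{t-1}.$$

By (C.4), $Z-\hat f_n=S_n^k\xi-S_n^k(\hat f_T-\phi)$ with $k=n-T$. Apply Lemma 1(b) to the first term. For the second, apply Lemma 1(c) to half of the $k$ steps and Lemma 1(b) to the other half. This gives $F_t\le F_n\le Cn^{-7/4}$.

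Let $\Pi$ be the projection onto the first $J=\lfloor\epsilon n^{1/4}\rfloor$ eigenvectors of $\Psi_n$. For all $t>n$,
$$\|\Pi(Z-\hat f_t)\|_n^2\le CJ^4F_t\le C\epsilon^4n^{-3/4}.$$
By condition (C3) and inequality (C.3), $\|\Pi\xi\|_n^2\ge\sigma_0^2\epsilon n^{-3/4}/4$ with probability tending to one. On that event,
$$\|\hat f_t-\phi\|_n\ge\|\Pi\xi\|_n-\|\Pi(Z-\hat f_t)\|_n\ge\left(\sigma_0\epsilon^{1/2}/2-C\epsilon^2\right)n^{-3/8}.$$
A small fixed $\epsilon$ makes the last coefficient positive. ∎

### Proof of Theorem 4

The operators $B_t$ are uniformly bounded on $\mathcal W^2$, so $M$ is continuous and the overshooting set is open. A target that leaves a corner must overshoot.

*Openness.* Let $\phi$ leave a corner, and take $T,\alpha,U$ as in the preceding proof. By Lemmas 3 and 4, every nearby target has three properties: $T$ is safe, (ii) holds, and no branch has derivative $\alpha$ on $U$.

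If its $f_T$ had no corner in $U$, then $f_T$ would be differentiable there. By (ii) and Darboux's theorem, $f_T'$ would equal $\alpha$ at some point. But $f_T$ agrees with a single branch along a sequence approaching that point, so this branch would also have derivative $\alpha$ there, a contradiction.

*Density.* Let $\mathcal N$ be a nonempty open set of overshooting targets. By Theorem 1 and Lemma 4, we may shrink $\mathcal N$ so that its members share a safe time. Choose $\phi\in\mathcal N$ whose last clipping time $T$ is as large as possible. No target in $\mathcal N$ is clipped after $T$.

By symmetry, suppose that $\max u_T>1$. Since $\int u_T=(1-\nu)\int f_{T-1}+\nu\int\phi<1$, there is $x_0\in(0,1)$ such that $u_T(x_0)=1$ and $u_T$ is not constant on any neighborhood of $x_0$.

Take $\chi\in C_c^\infty(0,1)$ equal to $1$ on a neighborhood $U$ of $x_0$, with $\|\chi\|$ small. Put $\phi_\epsilon=\phi+\epsilon\nu^{-1}(\chi+\lambda\chi'''')$. Then $\nu\Psi\phi_\epsilon=\nu\Psi\phi+\epsilon\chi$, and $\phi_\epsilon\in\mathcal N$ for small $|\epsilon|$. Denote its path by $(u_t^\epsilon,f_t^\epsilon)$.

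Let $\epsilon<\epsilon'$. Both $S$ and clipping are nonexpansive in $L_2$, so $\|f_t^{\epsilon'}-f_t^\epsilon\|\le T(\epsilon'-\epsilon)\|\chi\|$ for $t\le T$. If $\|\chi\|$ is small enough, Lemma 1(d) gives $\|\nu\Psi(f_t^{\epsilon'}-f_t^\epsilon)\|_\infty\le(\epsilon'-\epsilon)/2$. On $U$, passing from $\epsilon$ to $\epsilon'$ thus raises each of the first $T$ increments by at least $(\epsilon'-\epsilon)/2$. Clipping is monotone, so
$$u_T^{\epsilon'}(x)-u_T^\epsilon(x)\ge(\epsilon'-\epsilon)/2\qquad(x\in U).\tag{C.5}$$

The function $u_T^\epsilon(x)$ is continuous in $\epsilon$ and uniformly Lipschitz in $x$. By (C.5), for $x$ near $x_0$ the equation $u_T^\epsilon(x)=1$ has a unique small solution $\epsilon=\gamma(x)$, and $\gamma$ is Lipschitz. By the choice of $x_0$, it is not constant. Hence $\gamma'(x_1)$ exists and is nonzero at some $x_1$.

Take $\epsilon=\gamma(x_1)$, so that $f_T^\epsilon$ attains its maximum value $1$ at $x_1$. For nearby $x$ on the side where $\gamma(x)>\epsilon$, (C.5) gives
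$$f_T^\epsilon(x)\le1-\{\gamma(x)-\epsilon\}/2\le1-c|x-x_1|.$$
A nonzero one-sided derivative at an interior maximum is a corner. No later clip removes it, so $\phi_\epsilon\in\mathcal N$ leaves a corner. ∎

### Proof of Proposition 1

Let $a_j=\langle\phi_0,\psi_j\rangle$. For $j\ge3$, integration by parts gives
$$\omega_j^4a_j=\phi_0''(1)\psi_j'(1)-\phi_0''(0)\psi_j'(0)+O(1).$$
Using $\psi_j(0)=2$, $\psi_j'(0)=-2\sigma_j\omega_j$ and reflection, we obtain
$$a_j\psi_j(1)=4(\pi j)^{-3}\{\phi_0''(1)-(-1)^j\phi_0''(0)\}+O(j^{-4}).$$
The tails $r_J=\sum_{j\ge J}a_j\psi_j(1)$ thus equal $2\pi^{-3}\phi_0''(1)J^{-2}+O(J^{-3})$. They are negative for all $J\ge J_0$, for some $J_0\ge4$.

The weights $w_j=(1-\nu\mu_j)^t$ are nondecreasing in $j$. With $w_0=0$, summation by parts gives
$$S^t\phi_0(1)=\sum_{J\ge1}(w_J-w_{J-1})r_J\le Cw_{J_0-1}+(w_{J_0}-w_{J_0-1})r_{J_0}.$$
As $t\to\infty$, $w_{J_0-1}/w_{J_0}\to0$, so the right side is eventually negative. Hence $B_t\phi_0(1)>1$ for some $t\ge2$, and $M(a\phi_0)=aM(\phi_0)>1$ for $a$ close to $1$. ∎

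### Proof of Corollary 1

The functional $M$ is continuous and homogeneous, so $\{M=1\}$ is nowhere dense. By Theorem 4, the targets with $M<1$ together with those that leave a corner form an open dense subset of $\mathcal A_v$. Part (a) follows from Theorem 2 and the unclipped rate. Part (b) follows from Theorems 2 and 3. By Proposition 1 and Theorem 4, the targets that leave a corner form a nonempty open set. It contains polynomials because they are dense in $\mathcal W^v$. ∎

### Proof of Theorem 5

Decompose a function on the grid orthogonally as $g=g^{[0]}+g^{[1]}(x)+g^{[2]}(y)+g^{[12]}(x,y)$. The terms are its grand mean, its centered row and column means, and its interaction. The spline fit to a residual $R$ in feature $l$ is $R^{[0]}+\Psi_mR^{[l]}$. The algorithm selects the feature with the larger gain
$$\Delta_l(R)=(R^{[0]})^2+\langle R^{[l]},(2\Psi_m-\Psi_m^2)R^{[l]}\rangle_m.$$

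*Step 1: the noise.* Let $\bar\xi$ be the vector of row means, or of column means, of $\xi$. The rows of the matrix $B_{m,k}$ have Euclidean norm at most one. By Hoeffding's inequality, each entry of $\bar\xi$ or $B_{m,k}\bar\xi$ exceeds $m^{-1/3}$ in absolute value with probability at most $2\exp(-m^{1/3}/2)$. For $k>m^5$, the operator norm of $S_m^k$ is at most $e^{-cm}$.

A union bound shows that, with probability tending to one, $\xi^{[0]}$, $\xi^{[l]}$ and $B_{m,k}\xi^{[l]}$ are $O(m^{-1/3})$ on the grid, uniformly in $k$ and $l$. We work on this event.

*Step 2: the target.* Choose $\beta>0$ with $\beta\|\psi_3\|_\infty\le1/20$ and $\beta\|\psi_3'\|_\infty\le1/2$. Put
$$q(x)=x-\tfrac12-\beta\psi_3(x),\qquad\phi_0(x,y)=\tfrac12+q(x)+q(y).$$
Then $\phi_0$ is increasing in each feature, and $\|\phi_0\|_\infty=\phi_0(1,1)\ge1.4$.

Suppose that the first $t$ selections use the two features $k_1$ and $k_2$ times. With the same selections, the noiseless unclipped fit to $\phi_0$ is
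$$g_t=\tfrac12b_t+B_{k_1}q(x)+B_{k_2}q(y),$$
where $b_k=1-(1-\nu)^k$ and $B_kq=b_k(x-\tfrac12)-\beta\{1-(1-\nu\mu_3)^k\}\psi_3$. We have $|B_kq|\le0.55b_k$ and $(B_kq)'\ge b_k/2$. In particular, $g_t\ge-0.6$.

The two noiseless gains differ by $d_{k_1}-d_{k_2}$, where $d_k=\langle S^kq,(2\Psi-\Psi^2)S^kq\rangle$ is strictly decreasing in $k$. Call the selections *balanced* if $|k_1-k_2|\le1$. For balanced selections, $g_t(1,1)$ depends only on $t$. Since $\psi_3(1)=2$,
$$g_t(1,1)-\phi_0(1,1)=-\tfrac12(1-\nu)^t+\sum_{l=1}^2\left\{2\beta(1-\nu\mu_3)^{k_l}-\tfrac12(1-\nu)^{k_l}\right\}.$$
This difference tends to zero, and it is eventually positive because $\mu_3<1$. So $g_t(1,1)$ attains a maximum $M^*>\phi_0(1,1)$ at some time $t^*\ge2$.

Our target is $\phi=a\phi_0$ with $a=(1+\epsilon)/M^*$. Define $\delta>0$ by $2\delta=1-\phi_0(1,1)/M^*$, so that $\|\phi\|_\infty\le1-\delta$ whenever $\epsilon\le\delta$. We choose the constants in the following order. First take $\eta$ small relative to $\delta$. Next take $T\ge t^*$ such that $\|g_T-\phi_0\|_{C^1}\le\eta$ for balanced selections. Finally take $\epsilon>0$ small relative to all constants depending on $T$. Below, $c$ may depend on $T$, no constant depends on $\epsilon$, and $n$ is large given $\epsilon$.

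*Step 3: the first $T$ iterations.* Let $\hat W_t$ be the sum of the first $t$ increments, which is additive. Let $\Gamma_t=\hat W_t-\hat f_t$ be the total amount clipped. By Lemma 1(d) and induction,
$$\|\hat W_t-ag_t\|_{C^1}\le C_T\max_{r<t}\|\Gamma_r\|_n+o(1)\qquad(t\le T).\tag{C.6}$$
We claim that for $t\le T$ the selections are balanced, $0\le\Gamma_{t-1}\le\Gamma_t\le C_T\epsilon$, and $\Gamma_t$ vanishes outside $[1-C_T\epsilon,1]^2$.

This is clear for $t=1$. Suppose it holds up to $t-1$. By (C.6), the difference of the sample gains is within $C_T\epsilon$ of $a^2(d_{k_1}-d_{k_2})$. If the counts differ, the less used feature is therefore selected, and balance is preserved. Also $\hat u_t=\hat W_t-\Gamma_{t-1}$ is within $C_T\epsilon$ of $ag_t$, and
$$-0.6\le ag_t(x,y)\le1+\epsilon-\tfrac12a\nu(2-x-y).$$
So only the upper clip can act. It removes at most $C_T\epsilon$, and only where $2-x-y\le C_T\epsilon$. This proves the claim.

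We next show that $\|\Gamma_T\|_n\ge c\epsilon^2$. This is immediate if $C_T\|\Gamma_T\|_n>\epsilon/4$, with $C_T$ as in (C.6). Otherwise (C.6) gives
$$\Gamma_T\ge\Gamma_{t^*}\ge\hat W_{t^*}-1\ge ag_{t^*}-1-\epsilon/2.$$
Since $ag_{t^*}(1,1)=1+\epsilon$, the right side exceeds $\epsilon/4$ on a square of side $c\epsilon$, and the bound again follows. Consequently,
$$\Gamma_T^{[0]}\ge\|\Gamma_T\|_n^2/\|\Gamma_T\|_\infty\ge\gamma_0,\qquad\text{where }\gamma_0=c\epsilon^3>0.\tag{C.7}$$

*Step 4: no later clipping.* The function $\Gamma_T$ has Lipschitz constant at most $C_T$ and is supported in a square of side $C_T\epsilon$. Its row and column means thus have Lipschitz norm at most $C_T\epsilon$. For $e=\hat f_T-\phi$, (C.6) now gives
$$|e^{[0]}|+\|e^{[1]}\|_{\rm Lip}+\|e^{[2]}\|_{\rm Lip}+\|e^{[12]}\|_\infty\le C\eta+C_T\epsilon.$$

At the design points, $|S_m^kg|\le C\|g\|_{\rm Lip}$ for every $k\ge0$. For $k\le k_0=\lfloor(m/3)^4\rfloor$, this is Lemma 1(c). For larger $k$, it follows from the same lemma and the bound $|S_m^kg|\le\sqrt m\,\|S_m^{k_0}g\|_m$.

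Any unclipped continuation from time $T$, using the features $j_1$ and $j_2$ more times, has error
$$(1-\nu)^{j_1+j_2}e^{[0]}+S_m^{j_1}e^{[1]}+S_m^{j_2}e^{[2]}+e^{[12]}+o(1)$$
on the grid. This is at most $C\eta+C_T\epsilon+o(1)<\delta$ in absolute value. Hence no design point is clipped after time $T$.

*Step 5: the estimation error.* For all $t\ge T$, the interaction of $\hat f_t-\phi$ is now fixed at $-\Gamma_T^{[12]}$. On $[0,3/4]^2$, the function $\Gamma_T$ and its uncentered row and column means vanish, so $\Gamma_T^{[12]}=\Gamma_T^{[0]}$ there. By (C.7), $\|\hat f_t-\phi\|_n\ge\gamma_0/2$.

For $t<T$, we have $g_t\ne\phi_0$ and $\|\hat f_t-\phi\|_n\ge a\|g_t-\phi_0\|-C_T\epsilon$, which is positive for small $\epsilon$. This proves the first lower bound.

*Step 6: the classification error.* After time $T$, each step lowers the mean squared residual by at least $\nu\max_l\Delta_l$, and neither gain increases. So both gains are at most $C/(t-T)$ at time $t$. The first $J$ spline coefficients of each main effect of the residual therefore have squared sum at most $CJ^4/(t-T)$.

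The remaining coefficients never grow in absolute value. At time $T$ their squared sum is at most $CJ^{-2}+o(1)$. This follows from Step 1 and Lemma 1(c) with $k=J^4$, because $(1-\nu\mu_{m,j})^{J^4}\ge c$ for $j>J$ and large $J$. Thus, for each large fixed $J$, uniformly in $t>T$,
$$\left\|\hat f_t-\left(\phi-\Gamma_T^{[12]}\right)\right\|_n^2\le CJ^4/(t-T)+CJ^{-2}+o(1).\tag{C.8}$$

The target changes sign in $(0,3/4)^2$, so $\{\gamma_0/4<\phi<\gamma_0/2\}$ contains a fixed open rectangle inside this square. On that rectangle, $\phi-\Gamma_T^{[12]}\le-\gamma_0/2$. Choose $J$ and then $t_0$ large. By (C.8), for every $t\ge t_0$ the fit $\hat f_t$ is negative at no fewer than half of the design points in the rectangle. This bounds $\mathrm{ER}(\hat f_t)$ away from zero.

For the unclipped algorithm, the derivation of (C.8) applies with $T=0$ and $\Gamma_T=0$, which proves its consistency. ∎
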